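\documentclass[12pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage{enumerate}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}

\begin{document}
\title[Gaussian bounds for the Ornstein-Uhlenbeck process]
{Sharp Gaussian bounds for the Studentized drift estimator of the
Ornstein-Uhlenbeck process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the Studentized maximum likelihood estimator of the drift of an
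Ornstein-Uhlenbeck process with a standard normal variable, for every drift and every
finite horizon. It is always stochastically smaller than the normal variable. In the
stable and unstable cases, its density is at most twice the normal density, and the
factor two is optimal. In particular, the Dickey-Fuller distribution function lies
between $\Phi$ and $2\Phi$. In the explosive case, no multiple of the normal tail is
enough: the supremum, over all drifts and horizons, of the probability of a deviation of
size $u$ is equivalent to $\kappa e^{-u^2/2}$, for an explicit constant
$\kappa\approx 0.71$. We also give a bound of this order for every $u$, and confidence
intervals which are valid at all horizons.
\end{abstract}

\maketitle

\section{INTRODUCTION}

Let $(X_t)$ be the Ornstein-Uhlenbeck process defined by $X_0=0$ and
\begin{equation}
\label{OU}
dX_t=\theta X_t\,dt+dB_t,
\end{equation}
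where $(B_t)$ is a Brownian motion and $\theta\in\dR$. The cases $\theta<0$, $\theta=0$
and $\theta>0$ are called stable, unstable and explosive. From a trajectory on $[0,T]$,
one computes the energy and the maximum likelihood estimator,
$$
S_T=\int_0^TX_t^2\,dt
\hspace{1cm}\text{and}\hspace{1cm}
\wh\theta_T=\frac{X_T^2-T}{2S_T}.
$$
This paper deals with the Studentized error
\begin{equation}
\label{DEFZ}
Z_T=\sqrt{S_T}\,(\wh\theta_T-\theta)=\frac{M_T}{\sqrt{S_T}}
\hspace{1cm}\text{where}\hspace{1cm}
M_T=\int_0^TX_t\,dB_t.
\end{equation}
Its square is the likelihood ratio statistic. Throughout, $N$ stands for an $\cN(0,1)$
random variable, with density $\vp$ and distribution function $\Phi$.

\medskip
The deviations of $\wh\theta_T-\theta$ are well understood. Large deviation principles
and their sharp versions are due to Florens-Landais and Pham \cite{FP99}, Bercu and
Rouault \cite{BR02}, and Bercu, Coutin and Savy \cite{BCS12}. Inequalities for finite $T$
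were given by Gao and Jiang \cite{GJ09} and by Bercu and Richou \cite{BR16}. All these
results depend on $\theta$, and their form changes with its sign.

\medskip
Our question comes from the rate function $\cI_\theta$ computed in \cite{BR16} for the
couple $(X_T/\sqrt T,S_T/T)$. For all $y>0$ if $\theta\le0$, and at the exposed points
$0<y<(1+x^2)/(2\theta)$ if $\theta>0$, it can be rearranged as
\begin{equation}
\label{RATE}
\cI_\theta(x,y)=\frac y2\Bigl(\frac{x^2-1}{2y}-\theta\Bigr)^2+\frac{x^2}{2y}.
\end{equation}
The first term, evaluated at the couple, is $Z_T^2/(2T)$. The second one is nonnegative
and free of $\theta$. This suggests that a deviation of $Z_T$ always costs at least as
much as a deviation of $N$. \emph{Is there an exact inequality behind \eqref{RATE}, which
compares $Z_T$ with $N$ for all $\theta$ and all $T$?}

\medskip
The answer depends on the side of the deviation. We prove that, for all $T>0$ and $u>0$,
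$$
\begin{array}{lll}
\dP(Z_T\ge u)\le\Phi(-u) &\text{ for all }& \theta\in\dR,\vspace{1ex}\\
\dP(Z_T\le -u)\le2\Phi(-u) &\text{ for all }& \theta\le0,\vspace{1ex}\\
\dP(Z_T\le -u)\le4e^{-u^2/2} &\text{ for all }& \theta>0.
\end{array}
$$
The constants $1$ and $2$ in the first two lines are optimal. The third bound is larger
than the normal tail by a factor of order $u$. We show that this loss is real, and we find
the exact asymptotic constant. The loss comes from the point $(0,1/(2\theta))$, where the
axis $x=0$ meets the boundary of the set of exposed points.

\medskip
General martingale inequalities do not give such bounds, since the law of the iterated
logarithm allows a stopped Brownian motion to exceed any multiple of the square root of
time. The method of mixtures \cite{APS11}, \cite{PKL04} yields, for a fixed $c>0$ and with
probability at least $1-\ve$,
$$
M_T^2\le(S_T+c)\log\Bigl(\frac{S_T+c}{c\,\ve^2}\Bigr),
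$$
which alters the normalization and involves the size of $S_T$. In discrete time, Chen,
Qian, Rakhlin and Zhivotovskiy \cite{CQRZ26} recently obtained scale-invariant bounds.
These grow like the logarithm of the horizon, and they show that this is unavoidable for
general martingales.

\medskip
The law of $Z_T$ is also a classical object in econometrics. It is asymptotically normal
when $\theta\ne0$, see Feigin \cite{F76}. For $\theta=0$, it is the limit law of the
$t$-statistic of Dickey and Fuller \cite{DF79}, for which Abadir \cite{A95} obtained
series expansions. For general $\theta T$, it is the limit law of the $t$-statistic in a
nearly unstable autoregression \cite{CW87}, \cite{P87}, and confidence intervals in that
setting rely on numerically computed quantiles, as in Stock \cite{S91}. We have not found
in the literature a proof of any of the three inequalities above.

\medskip
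Our proofs use the energy as a clock. If the observation stops when this clock reaches a
fixed level, the estimator is exactly Gaussian \cite[Chapter 17]{LS01}. A fixed horizon
$T$ becomes instead a stopping time, and the point is that this stopping time is a
monotone function of the Brownian path. Shin, Ramdas and Rinaldo \cite{SRR19},
\cite{SRR20} used monotonicity of this kind to find the sign of the bias of stopped sample
means. We combine it with Stein's equation \cite{S86} and a differentiation in $\theta$, a
device related to the asymptotic expansions of Woodroofe \cite{W89}. The factor $2$ is
obtained by a cyclic shift, in the spirit of the ballot theorems of Tak\'acs \cite{T67}.
The explosive case rests on time reversal and on Anderson's inequality.

\medskip
Section \ref{S-MR} contains the main results, and Section \ref{S-CI} applies them to
confidence intervals. Appendix A collects the classical facts that we need. The proofs
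occupy Appendices B and C.

\section{Gaussian bounds.}
\label{S-MR}

We write $\dP_\theta$ and $\dE_\theta$ when the drift has to be specified. By Brownian
scaling, the law of $Z_T$ depends only on the product $\theta T$.

\subsection{The right tail}

A single inequality covers the three cases.

\begin{thm}
\label{T-RIGHT}
For all $\theta\in\dR$, $T>0$ and $u\in\dR$,
\begin{equation}
\label{RIGHT}
\dP_\theta(Z_T\ge u)\le\Phi(-u).
\end{equation}
For each $u$, the supremum of the left-hand side over $\theta$ and $T$ equals $\Phi(-u)$.
\end{thm}

\begin{proof}
See Appendix B.
\end{proof}

\subsection{The stable and unstable cases}

When $\theta\le0$, the comparison with $N$ holds at the level of densities.

\begin{thm}
\label{T-DENS}
For all $\theta\le0$ and $T>0$, the variable $Z_T$ has a density which is bounded by
$2\vp$. In other words, for any Borel set $A\subset\dR$,
\begin{equation}
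\label{DENS}
\dP_\theta(Z_T\in A)\le2\,\dP(N\in A).
\end{equation}
The constant $2$ cannot be lowered, even for half-lines, since
\begin{equation}
\label{OPT2}
\limsup_{u\to\infty}\frac{\dP_0(Z_T\le-u)}{\Phi(-u)}=2.
\end{equation}
\end{thm}

\begin{proof}
See Appendix B.
\end{proof}

\noindent
The two theorems together enclose the distribution function of $Z_T$.

\begin{cor}
\label{C-DF}
For all $\theta\le0$, $T>0$ and $u\in\dR$,
$$
\Phi(u)\le\dP_\theta(Z_T\le u)\le2\Phi(u).
$$
Hence the quantile of order $\ve$ of $Z_T$ lies between $\Phi^{-1}(\ve/2)$ and
$\Phi^{-1}(\ve)$.
\end{cor}

\begin{rem}
The usual $5\%$ critical value of the Dickey-Fuller test is $-1.95$, which is very close
to our lower bound $\Phi^{-1}(0.025)\approx-1.96$. To our knowledge, the approximation of
the far left tail by $2\Phi$ for $\theta=0$ goes back to the expansions of \cite{A95}. We
claim no novelty for \eqref{OPT2}, and prove it only for completeness.
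\end{rem}

\subsection{The explosive case}

When $\theta>0$, the left tail is still sub-Gaussian, uniformly in $\theta$ and $T$.

\begin{thm}
\label{T-EXP}
For all $\theta>0$, $T>0$ and $u>0$,
\begin{equation}
\label{EXP}
\dP_\theta(Z_T\le-u)\le4e^{-u^2/2}.
\end{equation}
\end{thm}

\noindent
The next result shows that the order $e^{-u^2/2}$ is attained, and tells for which drifts
and horizons. With $x_+=\max(x,0)$, define for $w\in\dR$,
\begin{equation}
\label{DEFH}
H(w)=\frac1\pi\int_{\dR}\sqrt{(t^2+w)_+}\,\exp\Bigl(-\frac{t^2+w}{2}\Bigr)dt
\hspace{0.8cm}\text{and}\hspace{0.8cm}
\kappa=\max_{w\in\dR}H(w).
\end{equation}
By Lemma \ref{L-INT} below, $H$ is continuous, it vanishes at $\pm\infty$, and
$$
\frac2\pi=H(0)\le\kappa\le\sqrt{\frac2\pi}.
$$
Numerically, $\kappa\approx0.71$ and the maximum is reached near $w=0.4$.

\begin{thm}
\label{T-SHARP}
We have
\begin{equation}
\label{PROFILE}
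\lim_{u\to\infty}\ \sup_{\theta\in\dR,\,T>0}
\Bigl|e^{u^2/2}\,\dP_\theta(|Z_T|\ge u)-H(2\theta T-u^2)\Bigr|=0.
\end{equation}
In particular, as $u$ goes to infinity,
\begin{equation}
\label{WORST}
\sup_{\theta\in\dR,\,T>0}\dP_\theta(|Z_T|\ge u)\sim\kappa\,e^{-u^2/2}.
\end{equation}
Both statements remain true with $\{Z_T\le-u\}$ in place of $\{|Z_T|\ge u\}$.
\end{thm}

\begin{proof}
Theorems \ref{T-EXP} and \ref{T-SHARP} are proved in Appendix C.
\end{proof}

\begin{rem}
The window $2\theta T=u^2+O(1)$ has a simple interpretation. With probability of order
$e^{-\theta T}$, the explosive process behaves like the stable process with drift
$-\theta$. Then $\wh\theta_T$ is close to $-\theta$, $S_T/T$ is close to $1/(2\theta)$, and
$Z_T$ is close to $-\sqrt{2\theta T}$. This is the left end of the flat part of the rate
function found in \cite{BCS12}.
\end{rem}

\begin{rem}
Since $\kappa<1$, there is a universal $u_0$ such that
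$\dP_\theta(|Z_T|\ge u)\le e^{-u^2/2}$ for all $u\ge u_0$, $\theta$ and $T$. Thus, beyond
a universal threshold, the tail of the likelihood ratio statistic is dominated by the
chi-square tail with two degrees of freedom, whereas no multiple of the tail with one degree
of freedom dominates it. We do not know whether one can take $u_0=0$, and we do not claim
that the constant $4$ in \eqref{EXP} is optimal.
\end{rem}

\section{Confidence intervals.}
\label{S-CI}

Our bounds do not involve $\theta$, so they can be inverted explicitly. For $0<\ve<1$, let
$z_\ve=\Phi^{-1}(1-\ve)$. We begin with the usual Wald interval, whose probability of error
is
$$
e(\theta,T,\ve)=\dP_\theta\Bigl(|\wh\theta_T-\theta|\ge\frac{z_{\ve/2}}{\sqrt{S_T}}\Bigr).
$$

\begin{cor}
\label{C-WALD}
If $\theta\le0$, then $e(\theta,T,\ve)\le3\ve/2$ for all $T$ and $\ve$. In contrast, as
$\ve$ goes to zero,
$$
\sup_{\theta\in\dR,\,T>0}e(\theta,T,\ve)\sim\kappa\,\ve\sqrt{\pi\log(1/\ve)}.
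$$
\end{cor}

\begin{proof}
The first claim follows from \eqref{RIGHT} and \eqref{DENS}. The second one is
\eqref{WORST} with $u=z_{\ve/2}$, because $\ve\sim2\vp(u)/u$ and $u^2\sim2\log(1/\ve)$.
\end{proof}

\noindent
The nominal level is restored by moving the upper endpoint only.

\begin{cor}
\label{C-CI}
For all $T>0$ and $0<\ve<1$, we have
$$
\dP_\theta\Bigl(\wh\theta_T-\frac{z_{\ve/2}}{\sqrt{S_T}}\le\theta\le
\wh\theta_T+\frac{U}{\sqrt{S_T}}\Bigr)\ge1-\ve
$$
in each of the following situations:
\begin{enumerate}[(i)]
\item $\theta\le0$ and $U=z_{\ve/4}$;
\item $\theta\in\dR$ and $U=\sqrt{2\log(8/\ve)}$;
\item $\theta\in\dR$ and $U=z_{\ve/2}+T/\sqrt{S_T}$.
\end{enumerate}
\end{cor}

\begin{proof}
By \eqref{RIGHT}, the lower endpoint exceeds $\theta$ with probability at most $\ve/2$. The
upper endpoint is handled by \eqref{DENS} and \eqref{EXP} in (i) and (ii). In (iii), it is
always positive, which settles the case $\theta\le0$, while Lemma \ref{L-REV} applies if
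$\theta>0$.
\end{proof}

\noindent
In the explosive case, $T/\sqrt{S_T}$ tends to zero exponentially fast, so that interval
(iii) is asymptotically equivalent to the Wald interval.

\section*{Appendix A \\ Classical tools.}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{thm}{0}
\setcounter{lem}{0}
\setcounter{rem}{0}

By It\^o's formula,
\begin{equation}
\label{ITO}
\frac{X_t^2}{2}=M_t+\theta S_t+\frac t2.
\end{equation}
For $\vartheta\in\dR$, let $Z_T(\vartheta)=\sqrt{S_T}(\wh\theta_T-\vartheta)$, so that
$Z_T=Z_T(\theta)$ under $\dP_\theta$. Girsanov's formula on $[0,T]$ reads
\begin{equation}
\label{GIR}
\ell_T(\theta)=\frac{d\dP_\theta}{d\dP_0}
=\exp\Bigl(\frac\theta2(X_T^2-T)-\frac{\theta^2}{2}S_T\Bigr)
=\exp\Bigl(\frac{Z_T(0)^2-Z_T(\theta)^2}{2}\Bigr).
\end{equation}
For $\lambda>0$ and $\gamma=\sqrt{\theta^2+2\lambda}$, one has
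$$
\dE_\theta\bigl[e^{-\lambda S_T}\bigr]
=e^{-\theta T/2}\Bigl(\cosh(\gamma T)-\frac\theta\gamma\sinh(\gamma T)\Bigr)^{-1/2},
$$
see \cite[Chapter 17]{LS01} or \cite[Appendix C]{BR16}. This function of $\lambda$ is
integrable on $(0,\infty)$, hence
\begin{equation}
\label{NEGMOM}
\dE_\theta[1/S_T]<\infty.
\end{equation}
We shall use two results on the $L^2$ norm of Gaussian processes.

\begin{thm}[Anderson \cite{A55}]
\label{T-AND}
Let $(G_t)$ be a continuous centered Gaussian process and $g$ a continuous function on
$[0,T]$. For all $s\ge0$,
$$
\dP\Bigl(\int_0^T(G_t+g(t))^2dt\le s\Bigr)\le\dP\Bigl(\int_0^TG_t^2\,dt\le s\Bigr).
$$
\end{thm}

\begin{thm}[Anderson and Darling \cite{AD52}]
\label{T-AD}
Let $(b_t)$ be a standard Brownian bridge on $[0,1]$. For all $\alpha>0$,
\begin{equation}
\label{AD}
\dP\Bigl(\int_0^1b_t^2\,dt\le\frac1{4\alpha^2}\Bigr)
=\frac{2\alpha}{\pi}\sum_{j=0}^\infty\frac1{4^j}\binom{2j}{j}\sqrt{4j+1}\,
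e^{-x_j}K_{1/4}(x_j),
\end{equation}
where $x_j=(4j+1)^2\alpha^2/4$ and $K_\nu(x)=\int_0^\infty e^{-x\cosh t}\cosh(\nu t)\,dt$.
\end{thm}

\noindent
All our optimality statements are derived from the following central limit theorem.

\begin{lem}
\label{L-CLT}
Under $\dP_{-1}$, as $T$ goes to infinity, $Z_T$ converges in law to $N$, and
$$
\bigl(\sqrt2X_T,\ 2\sqrt{S_T}-\sqrt{2T}\bigr)
$$
converges in law to a couple of independent $\cN(0,1)$ variables.
\end{lem}

\begin{proof}
The variable $X_T$ is centered Gaussian and its variance tends to $1/2$. By ergodicity,
$S_T/T$ tends to $1/2$. Hence $M_T/\sqrt{T/2}$ and $Z_T$ converge in law to $N$ by the
martingale central limit theorem. Moreover, \eqref{ITO} gives
$$
2\sqrt{S_T}-\sqrt{2T}=\frac{2M_T-X_T^2}{\sqrt{S_T}+\sqrt{T/2}}
=\frac{M_T}{\sqrt{T/2}}+o_{\dP}(1).
$$
Up to further $o_{\dP}(1)$ errors, we may replace $M_T$ by $M_{T-\sqrt T}$ in the last
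expression and $X_T$ by $\int_{T-\sqrt T}^Te^{t-T}dB_t$. These two variables are
independent.
\end{proof}

\section*{Appendix B \\ Proofs of the comparisons with the normal law.}
\setcounter{section}{2}
\setcounter{equation}{0}
\setcounter{lem}{0}
\setcounter{rem}{0}

Let $\omega$ be a continuous function on an interval $[s_0,s_1]$. We call \emph{solution
driven by $\omega$} any continuous function $R\ge0$ such that $1/R$ is integrable on
$[s_0,s_1]$ and
\begin{equation}
\label{EQR}
R_s=R_{s_0}+\omega_s-\omega_{s_0}+\frac{C_s}{2}
\hspace{1cm}\text{where}\hspace{1cm}
C_s=\int_{s_0}^s\frac{dv}{2R_v}.
\end{equation}
The function $C$ is the \emph{clock} of the solution. Both proofs of this appendix rest on
the following deterministic fact.

\begin{lem}
\label{L-COMP}
Let $R$ and $\wt R$ be solutions driven by $\omega$ and $\wt\omega$. If
$R_{s_0}\le\wt R_{s_0}$ and $\wt\omega-\omega$ is nondecreasing, then $R\le\wt R$ and
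$C\ge\wt C$ on $[s_0,s_1]$.
\end{lem}

\begin{proof}
Suppose that $R_s>\wt R_s$, and let $s'$ be the last time before $s$ at which
$R\le\wt R$. On $(s',s]$, we have $1/R\le1/\wt R$. By \eqref{EQR}, $R-\wt R$ is therefore
nonincreasing on $[s',s]$, which is a contradiction. The inequality between the clocks
follows.
\end{proof}

In particular, a path drives at most one solution started at zero. The map $R\mapsto R-C/2$
is thus a Borel injection on the Borel set of continuous functions $R\ge0$ such that
$R_{s_0}=0$ and $1/R$ is integrable. By the Lusin-Souslin theorem \cite[Theorem 15.1]{K95},
its image and its inverse are Borel. So the solution started at zero is a measurable
function of the driving path, defined on a Borel set of paths.

The next lemma is the classical time change of $X^2/2$ into a Bessel process of dimension
$3/2$, see \cite[Chapter XI]{RY99}, here with a constant drift.

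\begin{lem}
\label{L-TC}
Let $(\beta_s)$ be a Brownian motion and $\theta\in\dR$. Almost surely, the path
$\beta_s+\theta s$ drives a solution $R^\theta$ on $[0,\infty)$ started at zero. This
solution is adapted to the completed filtration of $\beta$, and its clock $C^\theta$ is an
increasing bijection of $[0,\infty)$. If $\sigma^\theta$ denotes the inverse of $C^\theta$,
then $(\beta_{\sigma_t^\theta},\sigma_t^\theta)_{t\ge0}$ has the law of
$(M_t,S_t)_{t\ge0}$ under $\dP_\theta$.
\end{lem}

\begin{proof}
The zero set of $X$ has Lebesgue measure zero, so $S$ is strictly increasing. It is also
unbounded. Otherwise $M$ would converge, and \eqref{ITO} would give $X_t^2\sim t$, which
is absurd. Let $C$ be the inverse of $S$. By the Dambis-Dubins-Schwarz theorem,
$\beta_s=M_{C_s}$ is a Brownian motion. Set $R_s=X_{C_s}^2/2$. The substitution $v=S_t$
gives
$$
\int_0^s\frac{dv}{2R_v}=\int_0^{C_s}\rI_{\{X_t\ne0\}}\,dt=C_s,
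$$
and \eqref{ITO} becomes $R_s=\beta_s+\theta s+C_s/2$. The restriction of $R$ to any
interval $[0,s]$ is a fixed Borel function of the restriction of $\beta$. Consequently,
the conclusions hold for this Brownian motion, and then for any other.
\end{proof}

\medskip
\begin{center}
{\small B.1. THE RIGHT TAIL.}
\end{center}

\subsection*{Proof of Theorem \ref{T-RIGHT}}
Let $f$ be a bounded nondecreasing function of class $C^1$, and let
$$
k(x)=\frac1{\vp(x)}\int_{-\infty}^x\bigl(f(v)-\dE[f(N)]\bigr)\vp(v)\,dv.
$$
This function is of class $C^2$ and solves Stein's equation
\begin{equation}
\label{STEIN}
k'(x)-xk(x)=f(x)-\dE[f(N)].
\end{equation}
The integral over the whole line vanishes and $|x|\Phi(-|x|)\le\vp(x)$, so $k(x)$ and
$xk(x)$ are bounded. By \eqref{STEIN}, so is $k'$. Define
$$
\Psi(\theta)=\dE_\theta\Bigl[\frac{k(Z_T)}{\sqrt{S_T}}\Bigr],
$$
which is finite by \eqref{NEGMOM}. We shall prove that $\Psi$ is nondecreasing, and then
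compute its derivative.

Let $F(m,s)=s^{-1/2}k(m/\sqrt s)$. Writing $x=m/\sqrt s$ and differentiating
\eqref{STEIN}, we get
\begin{equation}
\label{HEAT}
\frac{\partial F}{\partial s}+\frac12\frac{\partial^2F}{\partial m^2}
=\frac{k''(x)-xk'(x)-k(x)}{2s^{3/2}}=\frac{f'(x)}{2s^{3/2}}\ge0.
\end{equation}
Take $\theta<\theta'$ and apply Lemma \ref{L-TC} to both drifts with the same Brownian
motion. By Lemma \ref{L-COMP}, $C^\theta\ge C^{\theta'}$. The stopping times
$\sigma=\sigma_T^\theta$ and $\sigma'=\sigma_T^{\theta'}$ therefore satisfy
$0<\sigma\le\sigma'<\infty$. It\^o's formula and \eqref{HEAT} give
$$
F(\beta_{\sigma'},\sigma')-F(\beta_\sigma,\sigma)\ge
\int_\sigma^{\sigma'}\frac1s\,k'\Bigl(\frac{\beta_s}{\sqrt s}\Bigr)d\beta_s.
$$
The quadratic variation of the right-hand side is at most $\|k'\|_\infty^2/\sigma$, which
is integrable by \eqref{NEGMOM}. Hence the right-hand side is centered, and
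$\Psi(\theta')\ge\Psi(\theta)$.

On the other hand, $\partial_\vartheta Z_T(\vartheta)=-\sqrt{S_T}$, and \eqref{GIR} gives
$\partial_\vartheta\ell_T(\vartheta)=\sqrt{S_T}Z_T(\vartheta)\ell_T(\vartheta)$. Thus, by
\eqref{STEIN},
$$
\frac{\partial}{\partial\vartheta}
\Bigl(\ell_T(\vartheta)\frac{k(Z_T(\vartheta))}{\sqrt{S_T}}\Bigr)
=\ell_T(\vartheta)\bigl(\dE[f(N)]-f(Z_T(\vartheta))\bigr).
$$
We integrate in $\vartheta$ and take the expectation under $\dP_0$. Since $f$ is bounded,
Fubini's theorem yields
\begin{equation}
\label{DPSI}
\int_\theta^{\theta'}\bigl(\dE[f(N)]-\dE_\vartheta[f(Z_T)]\bigr)d\vartheta
=\Psi(\theta')-\Psi(\theta)\ge0.
\end{equation}
By Scheff\'e's lemma, $\vartheta\mapsto\ell_T(\vartheta)$ is continuous in $L^1(\dP_0)$, so
the integrand in \eqref{DPSI} is continuous. As $\theta<\theta'$ are arbitrary, we obtain
$\dE_\theta[f(Z_T)]\le\dE[f(N)]$ for every $\theta$. Letting $f$ decrease to the indicator
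function of $[u,\infty)$ proves \eqref{RIGHT}. The claim on the supremum follows from Lemma
\ref{L-CLT}.
\qed

\medskip
\begin{center}
{\small B.2. THE STABLE AND UNSTABLE CASES.}
\end{center}

\subsection*{Proof of Theorem \ref{T-DENS}}
Let $\theta\le0$, let $0<T<T'$, and let $f\ge0$ be bounded and continuous. We are going to
show that
\begin{equation}
\label{AVER}
\int_T^{T'}\dE_\theta[f(Z_t)]\,dt\le2T'\log\Bigl(\frac{T'}{T}\Bigr)\dE[f(N)].
\end{equation}
Since $Z_t$ is continuous in $t>0$, dividing by $T'-T$ and letting $T'$ decrease to $T$
then gives $\dE_\theta[f(Z_T)]\le2\dE[f(N)]$, which implies \eqref{DENS}.

\medskip
\noindent\emph{Step 1. Reduction to a pathwise inequality.}
By Lemma \ref{L-TC} and the substitution $t=C_s^\theta$, the left-hand side of \eqref{AVER}
is equal to
\begin{equation}
\label{OCC}
\int_0^\infty\dE\Bigl[f\Bigl(\frac{\beta_s}{\sqrt s}\Bigr)
\rI_{\{T\le C_s^\theta\le T'\}}\frac1{2R_s^\theta}\Bigr]ds.
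\end{equation}
Let $(b_t)$ be a standard Brownian bridge independent of $N$, extended to $\dR$ with period
one. For $\rho>0$, consider the path
$$
\omega_t^\rho=b_t+(N+\theta\rho)t,\hspace{1cm}t\in\dR.
$$
For $\xi\in\dR$, let $R^{\xi,\rho}$ be the solution on $[\xi,\xi+1]$ driven by
$\omega^\rho$ and started at zero, if it exists. Denote by $r_\xi(\rho)$ and $c_\xi(\rho)$
the values of this solution and of its clock at time $\xi+1$. Both have period one in
$\xi$.

For fixed $\xi$, the process $(b_{\xi+t}-b_\xi)_{0\le t\le1}$ is again a Brownian bridge
independent of $N$. Hence, for $s=\rho^2$, the couple formed by $N$ and
$(\omega^\rho_{\xi+t}-\omega^\rho_\xi)_{0\le t\le1}$ has the same law as the couple formed
by $\beta_s/\rho$ and $((\beta_{st}+\theta st)/\rho)_{0\le t\le1}$. Equation \eqref{EQR} is
invariant under this scaling. Thus $R^{\xi,\rho}$ exists almost surely, and
$$
\bigl(N,r_\xi(\rho),c_\xi(\rho)\bigr)
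\hspace{0.5cm}\text{has the law of}\hspace{0.5cm}
\frac1\rho\bigl(\beta_s,R_s^\theta,C_s^\theta\bigr).
$$
We substitute $s=\rho^2$ in \eqref{OCC} and average over $\xi\in[0,1]$. We find that
\eqref{OCC} equals $\dE[f(N)J]$, where
$$
J=\int_0^1\!\int_{I_\xi}\frac{d\rho}{r_\xi(\rho)}\,d\xi,
\hspace{0.8cm}
I_\xi=\bigl\{\rho>0:\ R^{\xi,\rho}\text{ exists and }T\le\rho\,c_\xi(\rho)\le T'\bigr\}.
$$
It is enough to prove that $J\le2T'\log(T'/T)$ almost surely. Say that $\rho$ is
\emph{regular} if $R^{\xi,\rho}$ exists for almost every $\xi$. By Fubini's theorem, almost
surely, almost every $\rho$ is regular. From now on, we fix such a realization of $(b,N)$.

\medskip
\noindent\emph{Step 2. A ballot inequality.}
If $\rho$ is regular and $R^{\xi,\rho}$ exists, then
\begin{equation}
\label{BALLOT}
\bar c(\rho):=\int_0^1\frac{d\xi'}{2r_{\xi'}(\rho)}\le c_\xi(\rho).
\end{equation}
Indeed, for almost every $t\in(\xi,\xi+1)$, the solution $R^{t-1,\rho}$ exists. It is
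nonnegative at time $\xi$, whereas $R^{\xi,\rho}$ vanishes at that time. Lemma \ref{L-COMP}
on $[\xi,t]$ gives $r_{t-1}(\rho)\ge R_t^{\xi,\rho}$. Taking inverses and integrating over
$t\in(\xi,\xi+1)$, we obtain \eqref{BALLOT} by periodicity.

\medskip
\noindent\emph{Step 3. The bound on $J$.}
As $\theta\le0$, Lemma \ref{L-COMP} shows that $r_\xi(\rho)$ is nonincreasing and
$c_\xi(\rho)$ is nondecreasing in $\rho$, on the set where they are defined. If
$\rho_1<\rho_2$ belong to $I_\xi$, it follows that
$$
\frac{\rho_2}{\rho_1}\le\frac{\rho_2c_\xi(\rho_2)}{\rho_1c_\xi(\rho_1)}\le\frac{T'}{T},
\hspace{1cm}\text{whence}\hspace{1cm}
\int_{I_\xi}\frac{d\rho}{\rho}\le\log\Bigl(\frac{T'}{T}\Bigr).
$$
Let $\cG$ be the set of regular $\rho$ such that $\rho\,\bar c(\rho)\le T'$. By
\eqref{BALLOT}, every regular element of $I_\xi$ belongs to $\cG$. In particular, $J=0$ if
$\cG$ is empty. Otherwise, for any $\rho_*\in\cG$,
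\begin{align*}
\int_0^1\!\int_{I_\xi\cap(0,\rho_*]}\frac{d\rho}{r_\xi(\rho)}\,d\xi
&\le\int_0^1\frac{\rho_*}{r_\xi(\rho_*)}\Bigl(\int_{I_\xi}\frac{d\rho}{\rho}\Bigr)d\xi\\
&\le2\rho_*\bar c(\rho_*)\log\Bigl(\frac{T'}{T}\Bigr)\le2T'\log\Bigl(\frac{T'}{T}\Bigr).
\end{align*}
Along a nondecreasing sequence of points $\rho_*\in\cG$ tending to $\sup\cG$, the left-hand
side tends to $J$. This proves \eqref{AVER}.

\medskip
\noindent\emph{Step 4. Optimality.}
Let $D_T=-Z_T(0)$, whose law under $\dP_0$ does not depend on $T$, and let $a=T/2$. By
Lemma \ref{L-CLT}, under $\dP_{-1}$,
$$
D_T-\sqrt a=-\sqrt{\frac a{S_T}}\bigl(\sqrt{S_T}-\sqrt a\bigr)-\frac{X_T^2}{2\sqrt{S_T}}
$$
converges in law to $N/2$. Assume that $\dP_0(D_T\ge v)\le\lambda\Phi(-v)$ for all large
$v$. Let $\psi\ge0$ be of class $C^1$ with compact support, and set
$\psi_a(v)=\psi(v-\sqrt a)$. By \eqref{GIR}, $\ell_T(-1)\le\exp(D_T^2/2)$. Hence, for $T$
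large enough,
\begin{align*}
\dE_{-1}[\psi_a(D_T)]\le\dE_0\bigl[e^{D_T^2/2}\psi_a(D_T)\bigr]
&=\int_0^\infty\bigl(v\psi_a(v)+\psi_a'(v)\bigr)e^{v^2/2}\,\dP_0(D_T\ge v)\,dv\\
&\le\lambda\vp(0)\int_0^\infty\Bigl(\psi_a(v)+\frac{|\psi_a'(v)|}{v}\Bigr)dv.
\end{align*}
Letting $T$ go to infinity, we get $\int2\vp(2v)\psi(v)\,dv\le\lambda\vp(0)\int\psi(v)\,dv$.
Concentrating $\psi$ at the origin gives $\lambda\ge2$. Together with \eqref{DENS}, this
proves \eqref{OPT2}.
\qed

\begin{rem}
These arguments do not use that $X$ is Gaussian. For any $\delta>0$, consider the
Cox-Ingersoll-Ross process $dY_t=(\delta+2\theta Y_t)dt+2\sqrt{Y_t}\,dB_t$ started at zero,
with $S_T=\int_0^TY_t\,dt$ and $M_T=\int_0^T\sqrt{Y_t}\,dB_t$. Then $C_s/2$ becomes
$\delta C_s/2$ in \eqref{EQR}, $X_T^2-T$ becomes $Y_T-\delta T$ in $\wh\theta_T$ and in
\eqref{GIR}, and the Laplace transform of $S_T$ is raised to the power $\delta$. Nothing
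else changes in the proofs of \eqref{RIGHT} and \eqref{DENS}, so both inequalities hold for
this process too.
\end{rem}

\section*{Appendix C \\ Proofs in the explosive case.}
\setcounter{section}{3}
\setcounter{equation}{0}
\setcounter{lem}{0}
\setcounter{rem}{0}

We shall work conditionally on $X_T=x$, always with the Gaussian version of the conditional
law. The first lemma controls the large values of the energy, and the second one its small
values.

\begin{lem}
\label{L-REV}
Let $\theta>0$ and
$$
\zeta_T=-Z_T-\frac T{\sqrt{S_T}}=\frac{\theta S_T-(X_T^2+T)/2}{\sqrt{S_T}}.
$$
For all real $x$ and $z$, we have $\dP_\theta(\zeta_T>z\mid X_T=x)\le\Phi(-z)$.
\end{lem}

\begin{proof}
Given $X_T=x$, the reversed process $\wt X_t=X_{T-t}$ is Gaussian. Its mean and its
covariance are, for $t'\le t$,
$$
x\,\frac{\sinh(\theta(T-t))}{\sinh(\theta T)}
\hspace{1cm}\text{and}\hspace{1cm}
\frac{\sinh(\theta t')\sinh(\theta(T-t))}{\theta\sinh(\theta T)}.
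$$
It therefore has the law of the solution on $[0,T)$ of the linear equation
$$
d\wt X_t=-\theta\coth(\theta(T-t))\wt X_t\,dt+d\wt B_t,\hspace{1cm}\wt X_0=x,
$$
where $\wt B$ is a Brownian motion. Let $\wt M_t=\int_0^t\wt X_v\,d\wt B_v$,
$\wt S_t=\int_0^t\wt X_v^2\,dv$ and $m=(x^2+T)/2$. Since $\coth\ge1$ on $(0,\infty)$,
It\^o's formula gives, for $t<T$,
$$
\wt M_t=\frac{\wt X_t^2-x^2-t}{2}+\theta\int_0^t\coth(\theta(T-v))\wt X_v^2\,dv
\ge\theta\wt S_t-m.
$$
On a possibly enlarged space, $\wt M_t=\wt\beta_{\wt S_t}$ for a Brownian motion $\wt\beta$.
Let $s>0$. If $\wt S_T>s$, then $\wt S_t=s$ for some $t<T$, and so
$\wt\beta_s\ge\theta s-m$. As time reversal preserves the energy,
$$
\dP_\theta(S_T>s\mid X_T=x)\le\Phi\Bigl(-\frac{\theta s-m}{\sqrt s}\Bigr).
$$
This is the claim, because $s\mapsto(\theta s-m)/\sqrt s$ is an increasing bijection from
$(0,\infty)$ onto $\dR$.
\end{proof}

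\begin{lem}
\label{L-BALL}
For a standard Brownian bridge $(b_t)$ and for all $\alpha>0$,
$$
\dP\Bigl(\int_0^1b_t^2\,dt\le\frac1{4\alpha^2}\Bigr)\le4\vp(\alpha).
$$
\end{lem}

\begin{proof}
As $4\vp(0.9)>1$, we may assume that $\alpha\ge0.9$. Let us replace $K_{1/4}(x)$ in
\eqref{AD} by the larger function $K_{1/2}(x)=\sqrt{\pi/(2x)}\,e^{-x}$. The term of index
$j$ becomes
$$
\frac1{4^j}\binom{2j}{j}\frac{4\vp((4j+1)\alpha)}{\sqrt{4j+1}}.
$$
For $j=0$, this is $4\vp(\alpha)$. For $j\ge1$, it is at most $\vp(0)e^{-12j\alpha^2}$, and
these terms add up to at most $e^{-12\alpha^2}$. On the other hand, since
$\cosh(t/2)-\cosh(t/4)\ge3t^2/32$ and $\cosh2<4$,
$$
K_{1/2}(x)-K_{1/4}(x)\ge e^{-4x}\int_0^2\frac{3t^2}{32}\,dt=\frac{e^{-4x}}{4}.
$$
So the replacement has increased the term $j=0$ by at least
$\alpha e^{-5\alpha^2/4}/(2\pi)$. This exceeds $e^{-12\alpha^2}$ for $\alpha\ge0.9$.
\end{proof}

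In all the integrals below, $w$ is a real parameter and we use the notation
$$
y=(t^2+w)_+\hspace{1cm}\text{and}\hspace{1cm}h(y)=\frac1\pi\sqrt y\,e^{-y/2}.
$$

\begin{lem}
\label{L-INT}
The function $H$ is continuous and tends to zero at $\pm\infty$. For all $w\in\dR$,
\begin{align}
\label{INT1}
&\int_0^\infty h(y)\,dt=\frac{H(w)}2\le\frac1{\sqrt{2\pi}}<\frac25,
&&\int_0^\infty yh(y)\,dt\le1,\\
\label{INT2}
&\int_0^\infty2t\,h(y)\,dt\le\frac45,
&&\int_0^\infty2t\,yh(y)\,dt\le\frac{12}5.
\end{align}
\end{lem}

\begin{proof}
Continuity follows from dominated convergence. Let $j\in\{0,1\}$. For $w\le0$,
$$
\int_0^\infty y^jh(y)\,dt=\int_0^\infty\frac{v^jh(v)}{2\sqrt{v-w}}\,dv,
$$
which is increasing in $w$ and tends to zero at $-\infty$. For $w\ge0$, the same integral
equals $(2\pi)^{-1/2}e^{-w/2}\dE[(N^2+w)^{j+1/2}]$, which tends to zero at $+\infty$. By
Jensen's inequality,
\begin{align*}
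e^{-w/2}\,\dE[(N^2+w)^{1/2}]&\le\bigl((1+w)e^{-w}\bigr)^{1/2}\le1,\\
e^{-w/2}\,\dE[(N^2+w)^{3/2}]&\le\bigl((3+2w+w^2)e^{-2w/3}\bigr)^{3/4}
\le6^{3/4}e^{-1/2}<\sqrt{2\pi},
\end{align*}
the maximum in the second line being reached at $w=1$. This proves \eqref{INT1}. Finally,
the integrals in \eqref{INT2} are at most $\int_0^\infty h(v)\,dv=\sqrt{2/\pi}$ and
$\int_0^\infty vh(v)\,dv=3\sqrt{2/\pi}$.
\end{proof}

\medskip
\begin{center}
{\small C.1. THE TWO HALVES OF THE LEFT TAIL.}
\end{center}
\medskip

By scaling, we assume from now on that $\theta=1$. Fix $u>0$ and set
$$
a=\frac T2,\hspace{1cm}w=4a-u^2,\hspace{1cm}
q(\rho)=a+\rho^2-u\rho=\Bigl(\rho-\frac u2\Bigr)^2+\frac w4.
$$
With $\rho_T=\sqrt{S_T}$, equation \eqref{ITO} shows that
\begin{equation}
\label{EVENT}
\{Z_T\le-u\}=\{X_T^2\le2q(\rho_T)\}.
\end{equation}
The function $q$ decreases on $[0,u/2]$ and increases on $[u/2,\infty)$. Accordingly, we
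write $\dP_1(Z_T\le-u)=p_-+p_+$, where
$$
p_-=\dP_1\Bigl(Z_T\le-u,\ \rho_T<\frac u2\Bigr),\hspace{1cm}
p_+=\dP_1\Bigl(Z_T\le-u,\ \rho_T\ge\frac u2\Bigr).
$$
The density of $X_T$ is maximal at the origin, where its value is
$$
\mu=\frac1{\sqrt{\pi(e^{4a}-1)}}.
$$

\begin{lem}
\label{L-MINUS}
For all $T>0$ and $u>0$,
$$
e^{u^2/2}p_-\le\frac{H(w)}2+\frac4{5u}+\frac1{8u^2}.
$$
\end{lem}

\begin{proof}
For each $x$, the set of $\rho\in[0,u/2)$ such that $x^2\le2q(\rho)$ is either empty or an
interval starting at zero. Given $X_T=x$, the process $X$ is the sum of a deterministic
function and of a centered Gaussian process, whose law is that of $X$ given $X_T=0$. By
Theorem \ref{T-AND}, the conditional probability that $\rho_T$ belongs to this interval can
only increase if we condition on $X_T=0$ instead. Bounding the density of $X_T$ by $\mu$
and integrating in $x$, we obtain
$$
p_-\le\mu\,\dE_1\Bigl[2\sqrt{2q(\rho_T)_+}\,\rI_{\{\rho_T<u/2\}}\Bigm|X_T=0\Bigr]
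=\frac1{\sqrt{4\pi a}}\,\dE_0\bigl[g(\rho_T)\bigm|X_T=0\bigr],
$$
where the equality comes from \eqref{GIR}, with
$$
g(\rho)=2\sqrt{2q(\rho)_+}\,e^{-a-\rho^2/2}\,\rI_{\{\rho<u/2\}}.
$$
Under $\dP_0$ and given $X_T=0$, $S_T$ has the law of $4a^2\int_0^1b_t^2\,dt$. By Lemma
\ref{L-BALL}, the conditional probability that $a/\rho_T\ge\alpha$ is at most
$\int_\alpha^\infty4v\vp(v)\,dv$. The function $\alpha\mapsto g(a/\alpha)$ is nondecreasing
and vanishes for $\alpha\le2a/u$. Consequently,
$$
p_-\le\frac1{\sqrt{4\pi a}}\int_{2a/u}^\infty g\Bigl(\frac a\alpha\Bigr)4\alpha\vp(\alpha)\,d\alpha
=\frac4\pi\int_{2a/u}^\infty\sqrt{\alpha(v-u)_+}\,e^{-v^2/2}\,d\alpha,
$$
where $v=\alpha+a/\alpha$ and we used that $q(a/\alpha)=a(v-u)/\alpha$.

We now substitute $t=\alpha-a/\alpha$. Wherever the integrand is nonzero, we have
$t=v-2a/\alpha\ge v-u>0$, as well as
$$
v^2=t^2+4a=u^2+y,\hspace{0.8cm}v-u=\frac y{v+u},\hspace{0.8cm}
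\alpha=\frac{v+t}2,\hspace{0.8cm}d\alpha=\frac\alpha v\,dt.
$$
It follows that
$$
e^{u^2/2}p_-\le\int_0^\infty\sqrt{\frac{2v}{v+u}}\Bigl(1+\frac tv\Bigr)^{3/2}h(y)\,dt.
$$
As $t\le v$, we have $(1+t/v)^{3/2}\le1+2t/v$. Moreover, for $v\ge u$, the factor
$$
\sqrt{\frac{2v}{v+u}}=\sqrt{1+\frac y{(v+u)^2}}
$$
is bounded both by $1+y/(8u^2)$ and by $v/u$. The weight in front of $h(y)$ is thus at most
$1+y/(8u^2)+2t/u$, and Lemma \ref{L-INT} gives the result.
\end{proof}

\begin{lem}
\label{L-PLUS}
For all $T>0$, $u>0$ and $0<\eta\le u^2$, with $t_0=\sqrt{u^2-\eta}$,
\begin{equation}
\label{PLUS}
e^{u^2/2}p_+\le e^{u^2/2}\Phi(-t_0)+\frac1{\sqrt{1-e^{-\eta}}}
\int_{-w_+/u}^\infty\sqrt{1+\frac y\eta}\Bigl(1+\frac{2t_+}{\sqrt\eta}\Bigr)h(y)\,dt.
\end{equation}
\end{lem}

\begin{proof}
By Lemma \ref{L-REV} and the quantile coupling given $X_T$, we may assume that
$\zeta_T\le N$, where $N$ is independent of $X_T$. On the event that defines $p_+$,
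$$
N\ge\zeta_T\ge u-\frac{2a}{\rho_T}\ge u-\frac{4a}u=-\frac wu.
$$
If in addition $N<t_0$, then $u/2\le\rho_T\le2a/(u-N)$, and \eqref{EVENT} implies that
$$
X_T^2\le2q\Bigl(\frac{2a}{u-N}\Bigr)=\frac{2a(N^2+w)}{(u-N)^2}.
$$
Let $A$ be the set of $t$ such that $-w/u\le t<t_0$ and $y>0$. By independence,
\begin{align*}
p_+&\le\Phi(-t_0)+\int_A\frac{2\mu\sqrt{2ay}}{u-t}\,\vp(t)\,dt\\
&=\Phi(-t_0)+\frac{e^{-u^2/2}}{\sqrt{1-e^{-4a}}}\int_A\frac{\sqrt{4a}}{u-t}\,h(y)\,dt.
\end{align*}
If $A$ is empty, we are done. Otherwise, take $t\in A$ and let $\Delta=u^2-t_+^2\ge\eta$.
If $t\ge0$, then $4a=\Delta+y$. If $t<0$, then $0<w\le y$ and $4a=\Delta+w$. In both cases,
$\eta\le4a\le\Delta+y$. Furthermore, as $u\le\sqrt\Delta+t_+$,
$$
\frac1{u-t}\le\frac1{u-t_+}=\frac{u+t_+}{\Delta}\le\frac{\sqrt\Delta+2t_+}{\Delta}.
$$
Hence
$$
\frac{\sqrt{4a}}{u-t}\le\sqrt{1+\frac y\Delta}\Bigl(1+\frac{2t_+}{\sqrt\Delta}\Bigr)
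\le\sqrt{1+\frac y\eta}\Bigl(1+\frac{2t_+}{\sqrt\eta}\Bigr),
$$
and \eqref{PLUS} follows.
\end{proof}

\medskip
\begin{center}
{\small C.2. THE UNIFORM BOUND AND THE SHARP CONSTANT.}
\end{center}

\subsection*{Proof of Theorem \ref{T-EXP}}
There is nothing to prove unless $u^2\ge2\log4>2.77$. In that case, Lemma \ref{L-MINUS}
and \eqref{INT1} give
$$
e^{u^2/2}p_-\le0.4+0.481+0.046<0.93.
$$
Next, we apply Lemma \ref{L-PLUS} with $\eta=2$. The function $e^{t^2/2}\Phi(-t)$ is
decreasing, so the first term in \eqref{PLUS} is largest for $u^2=2\log4$. It is therefore
at most $4\Phi(-0.87)<0.78$. By the Cauchy-Schwarz inequality, \eqref{INT1} and
\eqref{INT2},
\begin{align*}
\int_\dR\sqrt{1+\frac y2}\,h(y)\,dt&\le2\sqrt{\frac25\Bigl(\frac25+\frac12\Bigr)}=1.2,\\
\frac1{\sqrt2}\int_0^\infty2t\sqrt{1+\frac y2}\,h(y)\,dt
&\le\frac1{\sqrt2}\sqrt{\frac45\Bigl(\frac45+\frac65\Bigr)}<0.9.
\end{align*}
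Since $(1-e^{-2})^{-1/2}<1.08$, the second term in \eqref{PLUS} is at most
$1.08\times2.1<2.27$. Altogether,
$$
e^{u^2/2}\,\dP_1(Z_T\le-u)\le0.93+0.78+2.27<4,
$$
which is \eqref{EXP}.
\qed

\subsection*{Proof of Theorem \ref{T-SHARP}}
By Theorem \ref{T-RIGHT}, $e^{u^2/2}\dP_\theta(Z_T\ge u)$ tends to zero uniformly in
$\theta$ and $T$, so we only have to consider the left tail. For $\theta\le0$, both
$e^{u^2/2}\dP_\theta(Z_T\le-u)$ and $H(2\theta T-u^2)$ tend to zero uniformly, by Theorem
\ref{T-DENS} and Lemma \ref{L-INT}. By scaling, we are left with $\theta=1$, for which
$2\theta T-u^2=w$.

\medskip
\noindent\emph{Upper bound.}
Let $u\ge e$ and apply Lemma \ref{L-PLUS} with $\eta=\log u$. The first term in
\eqref{PLUS} is at most $e^{\eta/2}/t_0=O(u^{-1/2})$. As $y\ge w$, the integral over
$[-w_+/u,0]$ is at most
$$
\frac1u\,\sup_{v\ge0}\,v\sqrt{1+v}\,h(v)=O(u^{-1}).
$$
By Lemma \ref{L-INT} and the bound $\sqrt{1+y/\eta}\le1+y/(2\eta)$, the integral over
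$[0,\infty)$ is at most $H(w)/2+O(\eta^{-1/2})$. All the implied constants are absolute.
Adding the estimate of Lemma \ref{L-MINUS}, we obtain, uniformly in $T$,
\begin{equation}
\label{UPPER}
e^{u^2/2}\,\dP_1(Z_T\le-u)\le H(w)+O\bigl((\log u)^{-1/2}\bigr).
\end{equation}

\medskip
\noindent\emph{Lower bound.}
Consider sequences $(u_n)$ and $(T_n)$ such that $u_n$ goes to infinity and
$w_n=2T_n-u_n^2$ has a limit $w$ in $[-\infty,+\infty]$. By compactness and \eqref{UPPER},
it suffices to show that
\begin{equation}
\label{LOWER}
\liminf_{n\to\infty}\Bigl(e^{u_n^2/2}\,\dP_1(Z_{T_n}\le-u_n)-H(w_n)\Bigr)\ge0.
\end{equation}
If $w$ is infinite, this is clear since $H(w_n)$ tends to zero. If $w$ is finite, then
$T_n$ goes to infinity and $\sqrt{2T_n}-u_n$ goes to zero. By Lemma \ref{L-CLT}, under
$\dP_{-1}$, the couple
$$
(U_n,V_n)=\bigl(\sqrt2X_{T_n},\ 2\sqrt{S_{T_n}}-u_n\bigr)
$$
converges in law to a standard Gaussian vector. According to \eqref{GIR},
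$d\dP_1/d\dP_{-1}=\exp(X_T^2-T)$ on $[0,T]$. Hence, by \eqref{EVENT},
$$
e^{u_n^2/2}\,\dP_1(Z_{T_n}\le-u_n)\ge
e^{-w_n/2}\,\dE_{-1}\Bigl[e^{U_n^2/2}\,\rI_{\{U_n^2<V_n^2+w_n\}}\Bigr].
$$
The variable under the expectation is a nonnegative lower semicontinuous function of
$(U_n,V_n,w_n)$. By the portmanteau theorem, the lower limit of the right-hand side is at
least
$$
\frac{e^{-w/2}}{2\pi}\iint_{\dR^2}e^{-t^2/2}\,\rI_{\{x^2<t^2+w\}}\,dx\,dt=H(w).
$$
As $H$ is continuous, this proves \eqref{LOWER}, and therefore \eqref{PROFILE}. Finally,
for fixed $u$, the quantity $2\theta T-u^2$ takes every real value, so that \eqref{WORST}
follows from \eqref{PROFILE}.
\qed

\begin{thebibliography}{99}

\bibitem{A95}
\textsc{Abadir, K.~M.}
The limiting distribution of the $t$ ratio under a unit root.
\emph{Econometric Theory 11} (1995), 775--793.

\bibitem{APS11}
\textsc{Abbasi-Yadkori, Y., P\'al, D., and Szepesv\'ari, C.}
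Improved algorithms for linear stochastic bandits.
\emph{Advances in Neural Information Processing Systems 24} (2011).

\bibitem{A55}
\textsc{Anderson, T.~W.}
The integral of a symmetric unimodal function over a symmetric convex set and some
probability inequalities.
\emph{Proc. Amer. Math. Soc. 6} (1955), 170--176.

\bibitem{AD52}
\textsc{Anderson, T.~W., and Darling, D.~A.}
Asymptotic theory of certain ``goodness of fit'' criteria based on stochastic processes.
\emph{Ann. Math. Statist. 23} (1952), 193--212.

\bibitem{BCS12}
\textsc{Bercu, B., Coutin, L., and Savy, N.}
Sharp large deviations for the non-stationary Ornstein-Uhlenbeck process.
\emph{Stochastic Process. Appl. 122} (2012), 3393--3424.

\bibitem{BR16}
\textsc{Bercu, B., and Richou, A.}
Large deviations and concentration inequalities for the Ornstein-Uhlenbeck process without
tears. arXiv:1602.02092 (2016).

\bibitem{BR02}
\textsc{Bercu, B., and Rouault, A.}
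Sharp large deviations for the Ornstein-Uhlenbeck process.
\emph{Theory Probab. Appl. 46} (2002), 1--19.

\bibitem{CW87}
\textsc{Chan, N.~H., and Wei, C.~Z.}
Asymptotic inference for nearly nonstationary AR(1) processes.
\emph{Ann. Statist. 15} (1987), 1050--1063.

\bibitem{CQRZ26}
\textsc{Chen, F., Qian, J., Rakhlin, A., and Zhivotovskiy, N.}
Self-normalized martingales and uniform regret bounds for linear regression.
arXiv:2605.01628 (2026).

\bibitem{PKL04}
\textsc{de la Pe\~na, V.~H., Klass, M.~J., and Lai, T.~L.}
Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm
laws. \emph{Ann. Probab. 32} (2004), 1902--1933.

\bibitem{DF79}
\textsc{Dickey, D.~A., and Fuller, W.~A.}
Distribution of the estimators for autoregressive time series with a unit root.
\emph{J. Amer. Statist. Assoc. 74} (1979), 427--431.

\bibitem{F76}
\textsc{Feigin, P.~D.}
Maximum likelihood estimation for continuous-time stochastic processes.
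\emph{Adv. in Appl. Probab. 8} (1976), 712--736.

\bibitem{FP99}
\textsc{Florens-Landais, D., and Pham, H.}
Large deviations in estimation of an Ornstein-Uhlenbeck model.
\emph{J. Appl. Probab. 36} (1999), 60--77.

\bibitem{GJ09}
\textsc{Gao, F., and Jiang, H.}
Deviation inequalities and moderate deviations for estimators of parameters in an
Ornstein-Uhlenbeck process with linear drift.
\emph{Electron. Commun. Probab. 14} (2009), 210--223.

\bibitem{K95}
\textsc{Kechris, A.~S.}
\emph{Classical descriptive set theory}. Springer, 1995.

\bibitem{LS01}
\textsc{Liptser, R.~S., and Shiryaev, A.~N.}
\emph{Statistics of random processes II}, second ed. Springer, 2001.

\bibitem{P87}
\textsc{Phillips, P.~C.~B.}
Towards a unified asymptotic theory for autoregression.
\emph{Biometrika 74} (1987), 535--547.

\bibitem{RY99}
\textsc{Revuz, D., and Yor, M.}
\emph{Continuous martingales and Brownian motion}, third ed. Springer, 1999.

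\bibitem{SRR19}
\textsc{Shin, J., Ramdas, A., and Rinaldo, A.}
Are sample means in multi-armed bandits positively or negatively biased?
arXiv:1905.11397 (2019).

\bibitem{SRR20}
\textsc{Shin, J., Ramdas, A., and Rinaldo, A.}
On conditional versus marginal bias in multi-armed bandits.
arXiv:2002.08422 (2020).

\bibitem{S86}
\textsc{Stein, C.}
\emph{Approximate computation of expectations}.
Institute of Mathematical Statistics, 1986.

\bibitem{S91}
\textsc{Stock, J.~H.}
Confidence intervals for the largest autoregressive root in U.S. macroeconomic time series.
\emph{J. Monetary Economics 28} (1991), 435--459.

\bibitem{T67}
\textsc{Tak\'acs, L.}
\emph{Combinatorial methods in the theory of stochastic processes}. Wiley, 1967.

\bibitem{W89}
\textsc{Woodroofe, M.}
Very weak expansions for sequentially designed experiments: linear models.
\emph{Ann. Statist. 17} (1989), 1087--1102.

\end{thebibliography}

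\end{document}
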